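# Percolation and the Simplex Method for Random Budget-Constrained Total Variation-Regularized Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The bases of a total variation-regularized linear program with a budget constraint are rooted spanning forests. We ask which forest is optimal when the costs are random, and we answer this exactly, on every graph, for a family of independent shifted exponential costs. Without the budget, the optimal forest on the support of the solution is distributed as the tree components of a Poisson percolation process. For all budgets at once, the program is equal in distribution to a fractional knapsack problem whose items are these trees. We use this description to show that a classical parametric simplex rule solves the program for every budget in $O(|V|+|E|\log \deg_{\max})$ expected pivots, degenerate pivots included. This is optimal on graphs of bounded degree.

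## 1 Introduction

The subject of this paper is the program

$$
\begin{aligned}
\min_x\quad & \sum_{v\in V}c_vx_v+\alpha\sum_{uv\in E}|x_u-x_v|\\
\text{s.t.}\quad & \sum_{v\in V}h_vx_v\le\Delta,\qquad x\in[0,1]^V,
\end{aligned}
\tag{1}
$$

where $G=(V,E)$ is a simple graph, $\alpha>0$, $h_v>0$ and $\Delta\ge0$. It becomes a linear program once we write $x_u-x_v=a_{uv}-a_{vu}$ with $a\ge0$, charge $\alpha(a_{uv}+a_{vu})$ for each edge, and add a slack $s$ to the budget.

Yang [1] showed that the bases of this linear program are rooted spanning forests with an orientation of the remaining edges, and that at most one tree, the *basic component*, takes a fractional value. A single vertex of the polyhedron can have exponentially many bases. Even so, his forest simplex method is fast on random costs.

Random costs make the optimal basis a random forest. We ask what its distribution is, and we find it for costs of the form

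$$
c_v=\alpha\deg(v)+\ell_v-X_v, \tag{2}
$$

where the $\ell_v\ge0$ are arbitrary and the $X_v$ are independent exponential variables of mean one. Any other common mean is obtained by scaling the objective.

To describe the answer, replace each edge of $G$ by a Poisson$(2\alpha)$ number of copies, and place a Poisson$(\ell_v)$ number of loops at each vertex $v$, all independently. Let $T_1,\dots,T_K$ be those components of this multigraph which are trees, meaning that they have no loop, repeated edge or cycle. We prove three statements.

1. Without the budget, the optimal forest on $\{v:x_v=1\}$ is distributed as $T_1\cup\dots\cup T_K$ when ties are broken lexicographically (Proposition 4).
2. Jointly for all $\Delta$, program (1) is distributed as a fractional knapsack problem. Its items are the $T_i$, their sizes are $\sum_{v\in T_i}h_v$, and their profits are independent exponentials (Proposition 5).
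3. Starting from the edgeless forest, a parametric simplex rule solves (1) for all $\Delta$ in at most $2|V|+(8+4\ln\deg_{\max})|E|$ expected pivots (Proposition 9). On a grid this is at most $30|V|$.

No assumption is made on $G$, $\alpha$ or $h$ beyond those above. The condition $\ell\ge0$ is a real restriction, since it says that no vertex is worth selecting without its random reward. For example, the centered costs $c_v=1-X_v$ are covered when $\alpha\deg_{\max}\le1$. The Gaussian instances tested in [1] are not covered.

**Related Work.** The forest description of the bases and their reduced costs is due to Yang [1]. Connectivity of the fractional part was proved for a related program by Manns and Severitt [2], and a randomized forest simplex heuristic for the integer problem appears in [3]. Yang leaves the number of pivots open. He also remarks that random choices of blocking edges might give a method resembling Karger's contraction algorithm [4]. For the rule studied here, the relation to Karger's process is an identity in distribution.

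Without the budget, (1) is dual to a maximum flow problem, for which specially designed dual simplex rules take $O(|V||E|)$ pivots [5]. The budget can also be handled outside the simplex method by parametric flow [6]. Parametric pivot rules can be exponential on networks [7]. The closest probabilistic result we know is the smoothed bound of $O(|V||E|\phi)$ steps for successive shortest paths, where $\phi$ bounds the densities of the arc costs [8]. The general average-case and smoothed analyses [9, 10, 11] randomize the constraint matrix, which destroys both the graph structure and the degeneracy.

When $h\equiv1$, basic components are the ground state avalanches of a random field Ising model. Ding, Yang and Zhuang [12] estimate their sizes for Gaussian costs on tori. We know of no earlier exact distribution for them on general graphs.

Several of our tools are classical. The decomposition in Proposition 2 is a relative of Shephard's tiling of a zonotope [13], and the sum of (9) over forests is an exponential form of a special case of Postnikov's volume formula [14]. Conditioning exponential costs on an optimal basis goes back to Dyer, Frieze and McDiarmid [15]. Our pivot rule combines the parametric objective of Gass and Saaty [16] with the perturbation of Charnes [17]. The random choice of roots is borrowed from randomized linking for disjoint sets [18].

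**Terminology and Notation.** For a vector $y$ indexed by $V$ we write $y(S)=\sum_{v\in S}y_v$, and we use $\deg(S)$ in the same way. We assume $E\ne\emptyset$ when stating bounds involving the largest degree $\deg_{\max}$. The indicator vector of $S$ is $\chi_S$, the induced subgraph is $G[S]$, and $E(S)$ is the set of edges with *at least one* end in $S$. In a rooted forest, $N_v$ consists of $v$ and its descendants. Forests may have isolated vertices, and $|F|$ is the number of edges of $F$. Moving a nonbasic variable from one bound to the other counts as a pivot.

**Outline of Paper.** Section 2 embeds (1) in a one-parameter family and singles out one optimal forest for each generic cost vector. Section 3 computes the distribution of this forest and derives the knapsack description. Section 4 states the pivot rule and counts its pivots.

## 2 Structure of Optimal Bases

### 2.1 A One-Parameter Family

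For $t\ge0$, define

$$
\beta_t=2\alpha\min(t,1),\qquad \ell_t(v)=\min(t,1)\,\ell_v+\max(t-1,0)\,h_v.
$$

We call $t$ time. Let $\mathrm{LP}_t$ be the program

$$
\begin{aligned}
\min\quad&\sum_{uv\in E}\beta_t(x_v+a_{uv})+\sum_{v\in V}(\ell_t(v)-X_v)x_v\\
\text{s.t.}\quad&x_u-x_v=a_{uv}-a_{vu}\quad(uv\in E),\qquad a\ge0,\qquad 0\le x\le1.
\end{aligned}
\tag{3}
$$

The edge term is symmetric because $x_v+a_{uv}=x_u+a_{vu}$, and its least value for given $x$ is $\beta_t\max(x_u,x_v)$. By (2), $\mathrm{LP}_1$ is (1) without the budget, and $\mathrm{LP}_{1+\lambda}$ is the Lagrangian relaxation of (1) with multiplier $\lambda\ge0$.

After minimizing over $a$, the objective at $x=\chi_S$ is

$$
f_t(S)=\beta_t|E(S)|+\ell_t(S)-X(S), \tag{4}
$$

and at a general $x$ it is $\int_0^1 f_t(\{v:x_v>\theta\})\,d\theta$. The functions $f_t$ satisfy the hypotheses of the following standard proposition (compare [19]).

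**Proposition 1.** *Let $(g_t)_{t\ge0}$ be submodular functions on the subsets of $V$ such that $g_{t'}-g_t$ is nondecreasing under inclusion for $t\le t'$. Then each $g_t$ has a smallest minimizer $M_t$, and $M_{t'}\subseteq M_t$ for $t\le t'$. Moreover, $M_t=S$ if and only if*

$$
\text{(i) } g_t(B)>g_t(S)\text{ for all }B\subsetneq S,\qquad
\text{(ii) } g_t(C)\ge g_t(S)\text{ for all }C\supseteq S.
$$

*Proof.* Minimizers of a submodular function are closed under intersection, so $M_t$ exists. With $M=M_t$ and $M'=M_{t'}$,

$$
g_{t'}(M')-g_{t'}(M\cap M')\ge g_t(M')-g_t(M\cap M')\ge g_t(M\cup M')-g_t(M)\ge0.
$$

Thus $M\cap M'$ minimizes $g_{t'}$, and $M'\subseteq M$.

Conditions (i) and (ii) are clearly necessary. If they hold, then every set $A$ satisfies

$$
g_t(A)\ge g_t(A\cap S)+g_t(A\cup S)-g_t(S)\ge g_t(S),
$$

and the last inequality is strict unless $A\supseteq S$. ∎

We write $S_t$ for the smallest minimizer of $f_t$.

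Call a nonempty set $A$ *tight at time $t$* if $X(A)=j\beta_t+\ell_t(A)$ for some $j\in\{0,\dots,|E|\}$. The right side starts at zero, is unbounded, and increases strictly wherever it is positive. Hence each pair $(A,j)$ gives exactly one such time, and at any fixed time no set is tight almost surely. Also, almost surely,

$$
\text{no two distinct sets are ever tight at the same time.} \tag{5}
$$

Indeed, for distinct nonempty $A$ and $B$ the pair $(X(A),X(B))$ has a density in the plane, while the possible right sides trace finitely many polygonal curves.

### 2.2 Reduced Costs

By [1, Proposition 1], in the case of basic $s$, a basis of (3) is a rooted spanning forest together with an orientation of the non-tree edges. Conversely, each such structure is a basis, since it determines the basic variables from the nonbasic ones. The variable $x_r$ at each root is nonbasic, with value $0$ or $1$. Both variables of a tree edge are nonbasic. A non-tree edge is oriented $w\to y$ when $a_{wy}$ is basic. The basis is feasible when no edge points from a vertex of value $0$ to one of value $1$.

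Let $j_v$ count the tree edges inside $N_v$ and the non-tree edges whose tail lies in $N_v$. Set

$$
L_v(t)=j_v\beta_t+\ell_t(N_v),\qquad W_v(t)=X(N_v)-L_v(t).
$$

Suppose $u$ is the parent of $v$. Raising $a_{uv}$ by one lowers $x$ by one on $N_v$. It lowers the edge terms of (3) on exactly the $j_v$ edges just counted, so its reduced cost is $W_v$. In the same way, $a_{vu}$ has reduced cost $\beta_t-W_v$, a root variable $x_r$ has reduced cost $-W_r$, and the nonbasic variable of a non-tree edge has reduced cost $\beta_t$. These are the formulas of [1] in our coordinates. The optimality conditions for a feasible basis are therefore

$$
0\le W_v\le\beta_t\ \text{ for non-roots},\qquad
W_r\ge0\ \text{ for roots at }1,\qquad
W_r\le0\ \text{ for roots at }0. \tag{6}
$$

### 2.3 Breaking Ties

Many bases can satisfy (6), and we select among them lexicographically. Fix a bijection $\rho:V\to\{1,\dots,|V|\}$, called the *rank*. Number and direct the edges arbitrarily, and give the $i$th edge $uv$ the offset $\xi_{uv}=2^{-i}=-\xi_{vu}$.

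A rooted forest determines potentials by $p_r=\rho(r)$ at each root and $p_v=p_u+\xi_{uv}$ for each child $v$ of $u$. The *gap* of an edge in the direction $w\to y$ is

$$
\sigma_{wy}=p_w-p_y+\xi_{wy}=-\sigma_{yw}.
$$

A nonempty signed sum of distinct offsets is nonzero and less than one in absolute value. Two facts follow. The gap vanishes exactly on tree edges, and $p\le\rho$ holds exactly when every tree is rooted at its vertex of least rank.

A feasible basis with $x=\chi_S$ is *admissible* if every tree in $S$ is rooted at its vertex of least rank and every non-tree edge of $G[S]$ is oriented so that its gap is positive. Edges between $S$ and $V\setminus S$ point out of $S$ by feasibility.

For an admissible basis, the set $S$ and the unrooted spanning forest $F$ of $G[S]$ determine $N_v$, $L_v$ and $W_v$ for all $v\in S$. We say that $(S,F)$ *fits at time $t$* if

$$
0\le W_v(t)\le\beta_t\ \text{ for the non-roots in }S,\qquad
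W_r(t)\ge0\ \text{ for the roots in }S. \tag{7}
$$

**Proposition 2.** *Suppose no set is tight at time $t>0$, and let $S\subseteq V$. If $f_t(B)>f_t(S)$ for all $B\subsetneq S$, then $(S,F)$ fits for exactly one forest $F$. Otherwise it fits for none.*

*Proof.* Let $b_v$ be the number of neighbors of $v$ outside $S$. Consider the following feasible program on $G[S]$:

$$
\begin{aligned}
\min\quad&\sum_{uv}\beta_t(p_v+a_{uv})+\sum_{v\in S}(\ell_t(v)+b_v\beta_t-X_v)p_v\\
\text{s.t.}\quad&p_u-p_v+\xi_{uv}=a_{uv}-a_{vu},\qquad a\ge0,\qquad p\le\rho.
\end{aligned}
\tag{8}
$$

Its bases are again rooted forests with orientation. In a basic solution, $p$ is the potential and the basic edge variables are the gaps. Each forest $F$ therefore gives exactly one feasible basis, with the admissible roots and orientation. The reduced costs are those of Section 2.2, so the optimality conditions for this basis are (7). Consequently, some forest fits if and only if (8) is bounded.

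Boundedness means that the objective is nonnegative along every recession direction. Decomposing a direction $p\le0$ into level sets, it suffices to test $p=-\chi_A$ for nonempty $A\subseteq S$, with $a$ as small as possible. There the objective equals $f_t(S\setminus A)-f_t(S)$, which is nonzero because $A$ is not tight. This proves the criterion for existence.

If $F$ fits, none of its reduced costs vanishes, again because no set is tight. Its basic solution is then the unique optimum of (8). The edges of gap zero in this solution are exactly those of $F$, so $F$ is unique. ∎

We write $F_t$ for the forest that fits $S_t$. For fixed $t>0$, almost surely every admissible optimal basis of $\mathrm{LP}_t$ has support $S_t$ and has the forest $F_t$ on this support.

## 3 Distribution of the Optimal Forest

We first compute the probability that a given forest fits. This is where both the exponential law and the condition $\ell\ge0$ are used.

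**Proposition 3.** *For $t>0$, $S\subseteq V$ and any spanning forest $F$ of $G[S]$,*

$$
\Pr\big[(S,F)\text{ fits at time }t\big]=\beta_t^{|F|}\,e^{-\beta_t|E(S)|-\ell_t(S)}. \tag{9}
$$

*Proof.* The map $(X_v)_{v\in S}\mapsto(W_v)_{v\in S}$ is affine and triangular with unit diagonal. If $o_v$ is the number of non-tree edges with tail $v$, its inverse is

$$
X_v=W_v+\ell_t(v)+o_v\beta_t+\sum_{u\text{ child of }v}(\beta_t-W_u).
$$

Every term is nonnegative under (7), so the whole region (7) lies in the support of $X$.

Each edge of $E(S)$ is counted in $j_r$ for exactly one root $r\in S$. The density on the region is therefore

$$
e^{-X(S)}=e^{-\beta_t|E(S)|-\ell_t(S)}\prod_r e^{-W_r}.
$$

Integration gives a factor $\beta_t$ for each non-root and a factor one for each root. ∎

### 3.1 Comparison with Percolation

Define a growing multigraph $\omega_t$ on $V$. Copies of each edge of $G$, and loops at each vertex, arrive according to independent Poisson processes. By time $t$, the expected number of copies of an edge is $\beta_t$ and the expected number of loops at $v$ is $\ell_t(v)$. Apart from the loops, this samples edges uniformly with replacement, so the components of $\omega_t$ are the contracted vertices of Karger's algorithm.

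Let $\hat S_t$ be the union of the components of $\omega_t$ which are trees, and let $\hat F_t$ be the forest they form. The right side of (9) is the probability that the edges and loops of $\omega_t$ meeting $S$ consist of exactly one copy of each edge of $F$.

**Proposition 4.** *The processes $(S_t)_{t\ge0}$ and $(\hat S_t)_{t\ge0}$ have the same distribution. For each $t>0$ and each choice of ranks, the pairs $(S_t,F_t)$ and $(\hat S_t,\hat F_t)$ have the same distribution.*

*Proof.* We begin by describing $\hat S_t$ as a minimizer. Let $\hat f_t(S)$ be the number of edges and loops of $\omega_t$ meeting $S$, minus $|S|$. These functions satisfy the hypotheses of Proposition 1 and are additive over the components of $\omega_t$.

If $A$ is a proper subset of a component, take a spanning tree of that component rooted outside $A$. Its parent edges show that $\hat f_t(A)\ge0$. A whole component has value $-1$ if it is a tree and a nonnegative value otherwise. Hence $\hat S_t$ is the smallest minimizer of $\hat f_t$.

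Next, Propositions 2 and 3 give

$$
\Pr[S_t=V]=\sum_F\beta_t^{|F|}e^{-\beta_t|E|-\ell_t(V)}
=\Pr[\omega_t\text{ is a forest}]=\Pr[\hat S_t=V]. \tag{10}
$$

We show by induction on $|V|$ that (10) forces the two processes to agree. Fix times $0<t_1<\dots<t_k$ and a chain $B_1\supseteq\dots\supseteq B_k$. We compare the probabilities that the two processes equal $B_j$ at time $t_j$ for every $j$.

Suppose first that some $B_i=S$ is neither $V$ nor empty. Define the *inner instance* on $G[S]$ by increasing $\ell_v$ by $2\alpha$ for each neighbor of $v$ outside $S$. Define the *outer instance* on $G[V\setminus S]$ with $\ell$ unchanged. Their objectives are $B\mapsto f_t(B)$ and $A\mapsto f_t(S\cup A)-f_t(S)$, respectively. They depend on disjoint sets of random variables. Write $S^{\rm in}_t$ and $S^{\rm out}_t$ for their smallest minimizers.

By Proposition 1, $S_{t_i}=S$ exactly when $S^{\rm in}_{t_i}=S$ and $S^{\rm out}_{t_i}=\emptyset$. In that case monotonicity gives $S_t=S^{\rm in}_t$ for $t\ge t_i$, and $S_t=S\cup S^{\rm out}_t$ for $t\le t_i$. The probability of the chain is thus

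$$
\Pr\big[S^{\rm in}_{t_j}=B_j\text{ for }j\ge i\big]\cdot
\Pr\big[S^{\rm out}_{t_j}=B_j\setminus S\text{ for }j\le i\big].
$$

The same factorization holds for $\hat f_t$. There, copies of edges from $S$ to $V\setminus S$ act as loops of the inner instance, and their rates are exactly the added amounts. Both factors agree by induction.

The remaining chains consist of $i$ copies of $V$ followed by empty sets. Call their probabilities $\gamma_0,\dots,\gamma_k$. For $i\ge1$, the probability $\Pr[S_{t_i}=V]$ is $\gamma_i+\dots+\gamma_k$ plus probabilities of chains already treated. So (10) shows that $\gamma_1,\dots,\gamma_k$ agree for the two processes, and then so does $\gamma_0$. This also covers the base case $|V|=1$.

Both processes are right-continuous step functions. For $S_t$, note that as $t'\downarrow t$ the sets $S_{t'}$ stabilize at a subset of $S_t$ which minimizes $f_t$, and hence at $S_t$. Equality of the finite-dimensional distributions therefore proves the first assertion.

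For the second, let

$$
q_t(S)=\Pr\big[f_t(C)\ge f_t(S)\text{ for all }C\supseteq S\big]=\Pr[S_t^{\rm out}=\emptyset].
$$

By the first assertion, this is the probability that the restriction of $\omega_t$ to $V\setminus S$ has no tree component. Propositions 1–3 and independence now give

$$
\Pr[S_t=S,\,F_t=F]=\beta_t^{|F|}e^{-\beta_t|E(S)|-\ell_t(S)}q_t(S)
=\Pr[\hat S_t=S,\,\hat F_t=F]. \tag{11}
$$

∎

In particular, the law of the optimal forest does not depend on the ranks or on the numbering of the edges. Given the support $S_1$, the forest $F_1$ has probability proportional to $(2\alpha)^{|F|}$. This measure is known as the arboreal gas [20], and for $\alpha=1/2$ it is uniform on the spanning forests of $G[S_1]$. The identity for the forests holds at each time separately, and we make no claim about their joint law at different times.

### 3.2 The Budget Constraint

Let $T_1,\dots,T_K$ be the vertex sets of the tree components of $\omega_1$. Given $\omega_1$, let $Y_1,\dots,Y_K$ be independent exponentials of mean one. Consider the fractional knapsack problem

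$$
\max\Big\{\sum_i Y_iz_i\ :\ \sum_i h(T_i)z_i\le\Delta,\ z\in[0,1]^K\Big\}. \tag{12}
$$

**Proposition 5.** *The costs (2) can be coupled with $(\omega_1,Y)$ so that the following holds almost surely, for every $\Delta\ge0$. The unique optimal solution of (1) is $x=\sum_i z_i\chi_{T_i}$, where $z$ solves (12), and the optimal value of (1) is the negative of that of (12).*

*Proof.* After time $1$ only loops arrive, at rate $h_v$ at $v$. The tree $T_i$ leaves $\hat S_t$ when it receives its first loop, say at time $1+\lambda_i$. Given $\omega_1$, the numbers $Y_i=\lambda_ih(T_i)$ are independent exponentials of mean one. By Proposition 4, we may couple the two models so that $S_t=\hat S_t$ for all $t$.

Number the trees so that $\lambda_1>\dots>\lambda_K$, and put $U_i=T_1\cup\dots\cup T_i$, with $U_0=\emptyset$. By continuity, both $U_{i-1}$ and $U_i$ minimize $f_{1+\lambda_i}$. Hence

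$$
f_1(U_i)-f_1(U_{i-1})=-\lambda_ih(T_i)=-Y_i.
$$

There is no third minimizer by (5), because the difference between any other minimizer and the smallest one is tight. The optimal solutions of $\mathrm{LP}_{1+\lambda_i}$ therefore form the segment from $\chi_{U_{i-1}}$ to $\chi_{U_i}$.

If $h(U_{i-1})\le\Delta\le h(U_i)$, exactly one point of this segment uses the whole budget. By Lagrangian duality it is the unique optimum of (1). If $\Delta\ge h(U_K)$, the optimum is the unique solution $\chi_{U_K}$ of $\mathrm{LP}_1$. In both cases we obtain the greedy solution of (12), which takes items in decreasing order of $Y_i/h(T_i)$. The displayed identity gives the value. ∎

The basic components that occur as $\Delta$ varies are thus exactly $T_1,\dots,T_K$, and their joint law does not depend on $h$. We record some consequences.

**Proposition 6.** *On every graph, the following statements hold.*

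1. *Without the budget, the expected optimal value is $-\mathbb E K$.*
2. *The probability that some budget produces a fractional set with at least $k$ vertices is at most $|V|e^{-\alpha(k-1)}$.*
3. *Rounding the optimal solution down gives a feasible binary solution. The largest resulting loss over all budgets has expectation at most $1+\ln|V|$.*

*Proof.* The first statement holds because the value is $-\sum_iY_i$. For the third, the loss is at most $\max_iY_i$, and $K\le|V|$.

For the second, condition on which edges of $G$ have at least one copy. If copies have mean $\beta$, each such edge independently has exactly one copy with probability

$$
\frac{\beta}{e^\beta-1}\le e^{-\beta/2}. \tag{13}
$$

A component with at least $k$ vertices is then a tree with probability at most $e^{-\beta(k-1)/2}$. Take $\beta=2\alpha$ and sum over the components. ∎

As an example, take a long cycle with $\ell_v\equiv\ell$. Summing over paths shows that the expected optimal value per vertex, without the budget, tends to

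$$
-\frac{e^{-4\alpha-\ell}}{1-2\alpha e^{-2\alpha-\ell}}.
$$

On the complete graph with $n$ vertices, $\ell=0$ and $2\alpha=\kappa/n$, the program inherits the transition of Erdős and Rényi [21]. The largest basic component has $O(\log n)$ vertices for fixed $\kappa\ne1$, and order $n^{2/3}$ vertices for $\kappa=1$, in probability.

## 4 Pivoting

In this section we follow the optimal bases of $\mathrm{LP}_t$ by simplex pivots. We then use (11) to compare the number of pivots with the cost of merging trees in $\omega_t$.

### 4.1 The Pivot Rule

Start at $t=0$ with $x=\chi_V$, every vertex a root, and every edge oriented toward its end of lower rank. Increase $t$ until $W_v(t)=0$ for some $v$ which is either a non-root or a root at $1$. The entering variable is $a_{uv}$ if $v$ has parent $u$, and $x_v$ if $v$ is a root. In both cases the pivot tries to lower $x$ on $N_v$.

A *blocking edge* is a non-tree edge $w\to y$ with $w\in N_v$, $y\notin N_v$ and $x_w=x_y=1$. There are three cases.

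- **(a)** If $x=0$ on $N_v$, then $x_v$ leaves the basis and $v$ becomes a root at $0$.
- **(b)** If $x=1$ on $N_v$ and a blocking edge exists, choose the one, $w\to y$, of least gap. Then $a_{wy}$ leaves the basis, and $N_v$ is attached along this edge.
- **(c)** Otherwise $N_v$ moves from $1$ to $0$, with $v$ as its root.

The slack $s$ stays basic during these steps and is allowed to be negative. Up to time $1$ we are solving the problem without its budget. Afterwards, $t-1$ is a penalty on use of the budget.

If $s\ge0$ at time $1$, we stop there. Otherwise we stop during the first later step (c) in which $s$ reaches zero, and let $s$ leave the basis. To obtain the solutions for all budgets, we continue until $x=0$. Each pivot is chosen from subtree sums and potentials alone, in $O(|V|+|E|)$ arithmetic operations.

**Proposition 7.** *Almost surely, the rule maintains an admissible optimal basis of $\mathrm{LP}_t$, makes at most one pivot at any time $t$, and stops at an optimal solution of (1).*

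*Proof.* The initial basis is admissible, and $W_v(0)=X_v>0$. Between pivots, each $W_v$ is nonincreasing and $\beta_t$ is nondecreasing. The only conditions in (6) that can fail are therefore the ones the rule monitors.

Steps (a) and (b) have length zero and preserve feasibility. Step (c) preserves feasibility because there is no blocking edge. The entering variable has reduced cost zero, so the pivot changes no reduced cost and preserves optimality.

Steps (a) and (c) leave the potentials on the remaining support unchanged. Step (b) lowers the potentials on $N_v$ by the least gap of a blocking edge. This preserves $p\le\rho$ and keeps the gaps of the other blocking edges nonnegative, hence positive. It increases the gaps of the edges entering $N_v$, including the former parent edge, and changes no other gap within the support. The new basis is thus admissible.

At the time of the pivot, the set $N=N_v$ is tight, and by (5) it is the only tight set. After (a) or (c), its top vertex is a root at $0$, which is not monitored. After (b), its top vertex is $w$, and $W_w=\beta_t>0$ because $a_{wy}$ has reduced cost zero. So no monitored quantity vanishes in the new basis, and $t$ increases strictly before the next pivot.

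Sets are tight at only finitely many times, and $S_t=\emptyset$ for large $t$, so the rule stops. The final point is either a feasible optimum of $\mathrm{LP}_1$, or an optimum of a Lagrangian relaxation which uses exactly the budget. ∎

### 4.2 The Number of Pivots

Every pivot on a root variable removes a root at $1$, and no pivot creates one. Every step (a) creates a root at $0$, and no pivot removes one. These two kinds account for at most $2|V|$ pivots.

The remaining pivots cut a tree on which $x=1$, and we call them *splitting pivots*. A subtree can be cut and reattached many times, so there is no comparable direct count. Instead, we compare them with an event in $\omega_t$.

A *merge* is the arrival of an edge joining two different tree components of $\omega_t$. Its *loser* is the one of the two trees whose least rank is larger. Let $R$ be the sum of $\deg(N)$ over all merges, where $N$ is the loser.

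**Proposition 8.** *For any fixed ranks, the expected number of splitting pivots is at most $\mathbb E R+|E|$.*

*Proof.* Fix $S$, a spanning forest $F$ of $G[S]$, and a non-root $v$ with parent edge $e$. A splitting pivot at $v$ from the state $(S,F)$ can occur only at the unique time $\tau$ satisfying $L_v(\tau)=X(N_v)$. It therefore occurs at most once.

By Proposition 7, it requires that $(S,F)$ fit at time $\tau$ and that $f_\tau(C)\ge f_\tau(S)$ for all $C\supseteq S$. Given $(X_w)_{w\in S}$, the latter event has probability $q_\tau(S)$.

Change variables from $(X_w)_{w\in S}$ to $\tau$ and the numbers $W_w(\tau)$ for $w\in S\setminus\{v\}$. Passing to the subtree sums $X(N_w)$ has determinant one. The relations

$$
X(N_v)=L_v(\tau),\qquad X(N_w)=W_w+L_w(\tau)\quad(w\ne v)
$$

then give the Jacobian $\dot L_v(\tau)$, where a dot denotes a time derivative. Integrate over the $W_w$ as in Proposition 3. There is now one fewer non-root, so the pivot has probability at most

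$$
\int_0^\infty\dot L_v(t)\,\beta_t^{|F|-1}e^{-\beta_t|E(S)|-\ell_t(S)}q_t(S)\,dt
=\int_0^\infty\dot L_v(t)\Pr[\hat S_t=S,\ \hat F_t=F-e]\,dt,
$$

where the equality is (11).

Let $\mathcal B_t$ be the set of edges of $G$ whose ends lie in two different tree components of $\omega_t$. For $e\in\mathcal B_t$, let $N(e,t)$ be the tree that would lose if $e$ arrived.

The map $(S,F,v)\mapsto(S,F-e,e)$ is a bijection onto the triples in which $e$ joins two different trees of the forest. Since roots have least rank, it identifies $N_v$ with the loser. Also, $j_v\le\deg(N_v)$. Summing over all triples bounds the expected number of splitting pivots by

$$
\mathbb E\int_0^\infty\sum_{e\in\mathcal B_t}\dot\beta_t\deg(N(e,t))\,dt
+\mathbb E\int_0^\infty\sum_{e\in\mathcal B_t}\dot\ell_t(N(e,t))\,dt. \tag{14}
$$

We evaluate both terms by the compensation formula for Poisson processes. Each edge arrives at rate $\dot\beta_t$, so the first term is $\mathbb E R$.

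In the second term, the contribution of $e$ is the expected number of loops arriving in $N(e,t)$ while $e\in\mathcal B_t$. After one such loop, an end of $e$ never again lies in a tree component. Each edge therefore contributes at most one. ∎

It remains to bound $R$, which involves only the percolation process. We say that the ranks are *degree-biased* if they are assigned in increasing order by drawing vertices without replacement, with probability proportional to degree and independently of the costs. Isolated vertices come last.

**Proposition 9.** *Let the costs be given by (2). With degree-biased ranks, the expected number of pivots needed by the rule to solve (1) for all budgets is at most*

$$
2|V|+(8+4\ln\deg_{\max})|E|.
$$

*With arbitrary fixed ranks, it is at most $2|V|+(1+4\deg_{\max})|E|$.*

*Proof.* Write $D=\deg_{\max}$. By Proposition 8, the expected number of pivots is at most $2|V|+|E|+\mathbb E R$.

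Suppressing the loops and letting edges continue to arrive forever can only add merges. After a change of time, we may therefore assume that there are no loops and that each edge arrives at rate one on $[0,\infty)$. Isolated vertices play no role and are omitted. Each vertex $v$ then has a last tree component $T^*(v)$ containing it, and these sets partition the vertices.

Take degree-biased ranks and condition on the arrivals. When the tree $T$ containing $v$ merges with a tree $U$, it loses with probability

$$
\frac{\deg(U)}{\deg(T\cup U)}\le\ln\frac{\deg(T\cup U)}{\deg(T)}.
$$

These logarithms telescope along the merges involving $v$. Concavity of the logarithm gives, for every set $T$,

$$
\sum_{v\in T}\deg(v)\ln\frac{\deg(T)}{\deg(v)}\le\deg(T)\ln|T|.
$$

Applying this to each last tree and then using Jensen's inequality, we obtain

$$
\mathbb E R\le\mathbb E\sum_v\deg(v)\ln\frac{\deg(T^*(v))}{\deg(v)}
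\le\sum_v\deg(v)\ln\mathbb E|T^*(v)|. \tag{15}
$$

Let $C_t$ be the component of $v$ at time $t$, and put $t_0=1/(2D)$. Counting paths from $v$ gives $\mathbb E|C_{t_0}|\le\sum_{j\ge0}(Dt_0)^j=2$. This bounds the contribution to $\mathbb E|T^*(v)|$ from last trees destroyed by time $t_0$.

For later times, a tree $T$ is destroyed at rate at most $D|T|$. The vertex $v$ is still alone at time $t$ with probability at most $e^{-t}$. Conditioning as in (13) gives

$$
\mathbb E\big[|C_t|^2;\ C_t\text{ is a tree}\big]
\le e^{-t}+\sup_{k\ge2}k^2e^{-t(k-1)/2}\le e^{-t}+\frac9{t^2}.
$$

The last step uses $k\le2(k-1)$ and $\max_{j\ge0}j^2e^{-tj/2}=16/(et)^2$. Hence

$$
\mathbb E|T^*(v)|\le2+D\int_{t_0}^\infty\Big(e^{-t}+\frac9{t^2}\Big)dt
\le2+D+18D^2\le21D^2.
$$

By (15), $\mathbb E R\le2|E|\ln(21D^2)\le(7+4\ln D)|E|$, which proves the first bound.

For arbitrary ranks, consider a tree with $k\ge2$ vertices. The next arrival meeting it repeats one of its edges with probability at least $(k-1)/(Dk)\ge1/(2D)$, and such an arrival destroys the tree. Including its first merge, each vertex thus takes part in at most $2D$ merges in expectation. It follows that $\mathbb E R\le2D\sum_v\deg(v)=4D|E|$. ∎

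No pivot rule can do better than order $|E|$ throughout this model, on any graph. To see this, take $\ell\equiv1$, $2\alpha\le1/\deg_{\max}$ and $\Delta=h(V)$, and fix any starting basis independently of the costs. Each edge has a nonbasic variable in this basis, say $a_{uv}$. That variable must enter at some point if the optimum has $x_u=1$ and $x_v=0$.

By Proposition 4, this event is at least as likely as the event that $u$ meets no edge or loop of $\omega_1$ while $v$ has a loop. Its probability is therefore at least $e^{-2}(1-e^{-1})>1/12$. Every rule then needs at least $|E|/12$ pivots in expectation. For graphs without isolated vertices, Proposition 9 is thus optimal up to the logarithm of the degree.

## 5 Conclusion

For the costs (2), the optimal forests of the total variation program can be read from independent percolation. Its tree components give the law of the support, of the basic components, and of the optimal value for every budget. They also control the degenerate pivots: the rate at which the simplex method cuts a tree is bounded in terms of the rate at which Karger's process joins the same two pieces.

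We do not know whether the factor $\log\deg_{\max}$ in Proposition 9 is necessary. By Proposition 8, it could be removed by proving $\mathbb E R=O(|E|)$, which is a question about percolation alone. It also remains open whether a comparable pivot bound holds for Gaussian costs or for negative $\ell_v$. In those cases the density on the region (7) is no longer a function of the root variables alone, and the exact identity is lost.
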